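# Predicting a Stationary Source under Entropy and Memory Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Berend, Kontorovich and Zagdanski (2017) showed that $t$ independent draws from a distribution of entropy at most $h$ leave unseen, in the worst case, an expected mass of $(1+o(1))h/\ln t$. This is also the minimax total variation error in predicting the next draw. We study the prediction problem for dependent data. The source is any stationary process with entropy rate at most $h$ and past–future mutual information at most $I$; neither mixing nor ergodicity is assumed. On a countably infinite alphabet, for fixed $h,I>0$, we prove that the minimax error is
$$(1+o(1))\,\frac12\sqrt{\frac{hI\,\ln\ln t}{\ln t}}.$$
It is attained by an averaged back-off rule that knows neither $h$ nor $I$. For $h$ and $I$ bounded away from zero and $\ln t\ge hI$, we also determine the error up to constant factors on every alphabet of at least five symbols. The alphabet size enters only through its double logarithm.

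**Keywords:** missing mass; prediction; entropy rate; stationary process; minimax risk

## 1. Introduction

Let $S$ be a finite or countably infinite alphabet, and let $(X_n)_{n\in\mathbb Z}$ be a stationary $S$-valued process with law $P$. Write $X_i^j=(X_i,\dots,X_j)$, and denote by
$$\mu_n=P(X_n\in\cdot\mid X_{-\infty}^{n-1})$$
the law of a symbol given its past. A *predictor* does not know $P$. It observes $X_1^t$ and returns a probability measure $\hat\mu$ on $S$. Its error is the total variation distance $\|\mu_{t+1}-\hat\mu\|=\frac12\sum_x|\mu_{t+1}(x)-\hat\mu(x)|$.

For independent symbols with law $\mathbf p$, the basic obstacle is the *missing mass* $U_t$, the total probability of the symbols absent from the sample. Its study goes back to Good and Turing [1]. Berend and Kontorovich [2] bounded $\mathbb EU_t$ in terms of $|S|$. Berend, Kontorovich and Zagdanski [3] replaced the alphabet size by the entropy. They proved that, for infinite $S$ and fixed $h>0$,
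$$\sup_{H(\mathbf p)\le h}\mathbb EU_t=(1+o(1))\frac{h}{\ln t}.\tag{1}$$
By a theorem of Han, Jiao and Weissman [4, Corollary 7], the minimax prediction error over the same class has the same asymptotics.

A leading application of these ideas is natural language. There the symbols are dependent, and the sample may miss the current context even when it contains each of its words. For stationary ergodic sources there are consistent predictors [5,6], but they come without rates. Rates are known for Markov, hidden Markov and renewal models [7–9], and the stationary mass of rare symbols can be estimated under mixing assumptions [10].

The closest work to ours is that of Sharan, Kakade, Liang and Valiant [11]. Without assuming stationarity, they bound the mutual information between past and future by $I$. They show that the best Markov model of order $I/\varepsilon^2$ then has average error $O(\varepsilon)$. Learning this model takes about $|S|^{I/\varepsilon^2}$ observations, and they prove a single-trajectory version for hidden Markov models. Their lower bounds concern the length of the window and, under hardness assumptions, efficient algorithms. They ask which properties of a source allow learning from less data. Their sample bound is vacuous for infinite $S$, and (1) suggests looking for one in terms of entropy.

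Denote the entropy rate and the past–future information (also called excess entropy [12]) by
$$\mathcal H(P)=H(X_0\mid X_{-\infty}^{-1}),\qquad \mathcal I(P)=I(X_{-\infty}^{-1};X_0^{\infty}).$$
Our problem is to find
$$R_t(h,I)=\inf_{\hat\mu}\ \sup_P\ \mathbb E\|\mu_{t+1}-\hat\mu(X_1^t)\|,\tag{2}$$
where $P$ ranges over the stationary processes on $S$ subject to
$$\mathcal H(P)\le h,\qquad \mathcal I(P)\le I.\tag{3}$$
Independent sampling is the case $I=0$. We will see that on an infinite alphabet any fixed $I>0$ changes the rate in (1) in two ways: a square root appears, and so does an iterated logarithm.

## 2. Main Results

Fix $0<a\le1$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $a$. For $t\ge2$, put
$$L=\ln t,\qquad u=\frac{hI}{L},\qquad \Lambda=\ln\min\left\{\frac{\ln|S|}{h},\ \frac1{\sqrt u}\right\},$$
with $\ln|S|=\infty$ for infinite $S$. Since $\mathcal H(P)\le\ln|S|$, nothing is lost by assuming $h\le\ln|S|$.

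**Theorem 1.** *Let $5\le|S|\le\infty$, $a\le h\le\ln|S|$, $I\ge a$ and $u\le1$. Then*
$$\left|R_t(h,I)-\sqrt{u\Lambda/2}\right|\le C\sqrt u\qquad\text{and}\qquad R_t(h,I)\ge c\sqrt u .$$
*In particular, $R_t(h,I)\asymp\sqrt{u(1+\Lambda)}$.*

The theorem gives the exact leading constant whenever $\Lambda\to\infty$. The counterpart of (1) follows.

**Corollary 1.** *For infinite $S$ and fixed $h,I>0$, as $t\to\infty$,*
$$R_t(h,I)=(1+o(1))\,\frac12\sqrt{\frac{hI\,\ln\ln t}{\ln t}}.$$

Let $t^*(\varepsilon)$ be the least $t$ with $R_t(h,I)\le\varepsilon$. The next corollary should be compared with the exponent $I\ln|S|/\varepsilon^2$ of [11].

**Corollary 2.** *Let $5\le |S|\le\infty$, $a\le h\le\ln|S|$ and $I\ge a$. For $\varepsilon\le\varepsilon_0(a)$,*
$$\ln t^*(\varepsilon)\asymp\frac{hI}{\varepsilon^2}\left(1+\ln\min\left\{\frac{\ln|S|}h,\frac1\varepsilon\right\}\right).$$
*For infinite $S$ we have $\ln t^*(\varepsilon)=(1+o(1))\frac{hI}{2\varepsilon^2}\ln\frac1\varepsilon$ as $\varepsilon\to0$, uniformly in $h,I\ge a$.*

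We now describe the predictor. Fix an integer $M\ge2$. For $1\le k\le\min\{M,n-1\}$, call the suffix $X_{n-k}^{n-1}$ *familiar* at time $n$ if it equals $X_{j-k}^{j-1}$ for at least $M^4$ indices $j$ with $k<j<n$.

1. The *context* $W_n$ is the longest familiar suffix, or the empty word if there is none. Its length is $K_n$.
2. The prediction $\hat\mu_n$ is the empirical distribution of the symbols $X_j$ with $1\le j<n$ and $W_j=W_n$. If there are none, it is an arbitrary fixed measure.
3. Steps 1 and 2 assign a prediction to every finite string. The final predictor $\bar\mu$ is the average of the predictions assigned to the suffixes of $X_1^t$ of lengths $0,1,\dots,t-1$.

The ingredients are known. Backing off to a frequent context appears in [6,13]. Counting a symbol only in the context used to predict it is a form of update exclusion [14]. The averaging step is used in [7,8].

**Theorem 2.** *Take $M=\lceil e^{\sqrt{\ln t}}\rceil$. For any $S$, any $0<h\le\ln|S|$ and $I>0$ with $u\le1$, and any $P$ satisfying (3),*
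$$\mathbb E\|\mu_{t+1}-\bar\mu\|\le\sqrt{u\Lambda/2}+C'\sqrt u,$$
*where $C'$ depends only on $h$ and $I$. Thus, for infinite $S$, this single predictor is asymptotically minimax for all fixed $h,I>0$.*

The next theorem connects Theorem 1 with the independent case.

**Theorem 3.** *Let $S$ be infinite, $h\ge a$, $0\le I\le1$ and $\ln t\ge2h$. Then*
$$R_t(h,I)\asymp\frac h{\ln t}+\sqrt{\frac{hI}{\ln t}\,\ln\frac{\ln t}{h}}.$$

For fixed $h$, the order in (1) therefore persists if and only if $I=O\big(1/(\ln t\,\ln\ln t)\big)$.

Finally, the choice of loss matters. Define $R_t^{\rm KL}$ as in (2), with the relative entropy $D(\mu_{t+1}\|\hat\mu)$ as the loss. To first order, the entropy constraint then gives no help.

**Proposition 1.** *For fixed $2\le|S|<\infty$ and $h,I>0$, we have $R^{\rm KL}_t(h,I)=(1+o(1))\,I\ln|S|/\ln t$.*

**Remark 1.** The iterated logarithm comes from the missing mass. In our worst-case sources, unseen symbols arrive at rate about $h/\ln t$, as in (1). Each biases the $j$-th symbol after it by $\delta_j$, in a direction that the sample does not reveal. The resulting error is proportional to $\sum_j\delta_j$, while the information spent is proportional to $\sum_jj\delta_j^2$. The best choice is $\delta_j\propto1/j$, and $\Lambda$ is the resulting harmonic sum.

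**Remark 2.** The order in Theorem 1 also governs the excess probability of guessing the next symbol wrongly, $\mathbb E[\max_x\mu_{t+1}(x)-\mu_{t+1}(\hat x)]$. Guessing a mode of $\bar\mu$ costs at most $2\|\mu_{t+1}-\bar\mu\|$, and the lower bound is checked in the proof of Lemma 3.

**Remark 3.** We do not determine the leading constant in Theorem 1 when $\Lambda$ stays bounded. The assumption $|S|\ge5$ is used only for the lower bounds.

## 3. Proofs

We use standard facts about entropy and relative entropy [15], including Pinsker's inequality $2\|\mu-\nu\|^2\le D(\mu\|\nu)$. The binary entropy satisfies $H_2(x)\le2\sqrt x$.

Put $q_{n,k}=P(X_n\in\cdot\mid X_{n-k}^{n-1})$. The chain rule and stationarity give
$$\mathcal I(P)=\sum_{k\ge0}\mathbb ED(\mu_n\|q_{n,k}),\qquad H(X_1^k)\le k\mathcal H(P)+\mathcal I(P).\tag{4}$$
Since $q_{n,k}$ is the conditional mean of $\mu_n$, every probability measure $g$ determined by $X_{n-k}^{n-1}$ satisfies
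$$\mathbb ED(\mu_n\|q_{n,k})\le\mathbb ED(\mu_n\|g).\tag{5}$$

Theorem 1 rests on three lemmas. In the first two, $P$ satisfies (3) and $M^{10}\le t$. Let $N$ be uniform on $\{1,\dots,t\}$ and independent of the process, and put
$$Z=K_N+1,\qquad\alpha=\frac h{L-5\ln M},\qquad\beta=\frac I{L-5\ln M}+\frac2M,\qquad\zeta=\frac{4(1+L)}M.$$
Note that $h/L\le\alpha\le2h/L$. The first lemma is a version of the upper bound in (1) for contexts.

**Lemma 1.** *For $0<x\le M$ we have $\mathbb P(Z\le x)\le\alpha x+\beta$. If also $|S|^x\le\sqrt t$, then $\mathbb P(Z\le x)\le2/M$.*

**Proof of Lemma 1.** We may assume that $k=\lfloor x\rfloor\ge1$. If $K_n<k$, then either $n\le k$ or $X_{n-k}^{n-1}$ is unfamiliar. A given word is an unfamiliar suffix at most $M^4$ times. Hence, for any $F\subseteq S^k$ with $|F|\le t/M^5$,
$$\mathbb P(Z\le x)\le\frac{k+|F|M^4}t+P(X_1^k\notin F)\le\frac2M+P(X_1^k\notin F).$$
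Let $F$ consist of the words of probability at least $M^5/t$. Markov's inequality and (4) give $P(X_1^k\notin F)\le(kh+I)/(L-5\ln M)$, which proves the first claim. For the second, take $F=S^k$. □

**Lemma 2.** *If $0<x\le1/\alpha\le M$, then*
$$\mathbb E\|\mu_{t+1}-\bar\mu\|\le\mathbb P(Z\le x)+\sqrt{\frac{I+\zeta}2\left(\alpha\ln\frac1{\alpha x}+\alpha+\frac\beta x\right)}+\frac{h+I}{\ln M}+\zeta.$$

**Proof of Lemma 2.** By convexity and stationarity, the left-hand side is at most $\mathbb E\|\mu_N-\hat\mu_N\|$. At most $t/M^4$ words of each length become familiar by time $t$. So the number $V$ of contexts used satisfies
$$V\le1+t/M^3\le2t/M^3.$$

For the analysis only, merge all symbols of stationary probability less than $1/M$ into one new symbol. The merged alphabet has size $d\le M+1$. Denote merged symbols and measures by primes; the contexts remain those of the original sequence. By Markov's inequality and (4), the merged symbols have total probability at most $(h+I)/\ln M$. Since $\|\mu-\nu\|=\sum_y(\mu(y)-\nu(y))_+$,
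$$\mathbb E\|\mu_n-\hat\mu_n\|\le\mathbb E\|\mu_n'-\hat\mu_n'\|+\frac{h+I}{\ln M}.$$

Suppose that $W_n$ was used $r$ times before time $n$, and that $r_y$ of these uses were followed by the merged symbol $y$. Let $\lambda_n(y)=(r_y+1)/(r+d)$ be the Laplace estimate. Then $\|\hat\mu'_n-\lambda_n\|\le d/(r+d)$. These distances sum to at most $d(1+L)$ over the uses of one context, and $Vd(1+L)\le\zeta t$. Thus, with $\Delta=\|\mu_N'-\lambda_N\|$,
$$\mathbb E\|\mu_N-\hat\mu_N\|\le\mathbb E\Delta+\frac{h+I}{\ln M}+\zeta.\tag{6}$$

Now fix a context $w$, used $r\le t$ times in all, with final counts $r_y$. Then
$$\prod_{n\le t:\,W_n=w}\lambda_n(X_n')=\binom{r+d-1}{d-1}^{-1}\frac{\prod_yr_y!}{r!}.$$
Every probability measure $q$ satisfies $\prod_yq(y)^{r_y}\le\prod_yr_y!/r!$. Hence, on every sample path,
$$\sum_{n\le t:\,W_n=w}\ln\frac{q(X'_n)}{\lambda_n(X'_n)}\le(d-1)\ln(t+1).\tag{7}$$

For each $k\le|w|$, the measure $q'_{n,k}$ is the same at all uses of $w$. Apply (7) to each of these $|w|+1$ measures, and sum over $w$:
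$$\sum_{n=1}^t\sum_{k=0}^{K_n}\ln\frac{q'_{n,k}(X_n')}{\lambda_n(X_n')}\le V(M+1)M(1+L)\le\zeta t.$$
All terms are integrable, and $K_n$ and $\lambda_n$ are determined by the past. Given $X_{-\infty}^{n-1}$, the term indexed by $(n,k)$ has mean $D(\mu'_n\|\lambda_n)-D(\mu_n'\|q'_{n,k})$. Merging symbols does not increase relative entropy. Taking expectations and using (4) and Pinsker's inequality, we obtain
$$2\,\mathbb E[Z\Delta^2]\le\mathbb E[Z\,D(\mu_N'\|\lambda_N)]\le I+\zeta.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\Delta\le\mathbb P(Z\le x)+\sqrt{\frac{I+\zeta}2\;\mathbb E\frac{\mathbf 1_{\{Z>x\}}}Z}.$$
Finally, Lemma 1 gives
$$\mathbb E\frac{\mathbf 1_{\{Z>x\}}}Z\le\int_x^\infty\frac{\mathbb P(Z\le y)}{y^2}\,dy\le\int_x^{1/\alpha}\frac{\alpha y+\beta}{y^2}\,dy+\alpha\le\alpha\ln\frac1{\alpha x}+\frac\beta x+\alpha.$$
Together with (6), this proves the lemma. □

The third lemma constructs the sources described in Remark 1. We average over hidden signs, as in Assouad's method [16].

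**Lemma 3.** *Let $\ell\ge1$ and $2\le B\le|S|-3$ be integers, let $\rho>0$, and let $0<\eta\le1/2$ with $5\eta<I$. Put $m=\eta^2/\rho$ and $j_0=\lceil\max\{\ell,\sqrt{I/\rho}\}\rceil$. Suppose that*
$$m\ge8j_0,\qquad(1+\eta)\rho\ell\ln B+3\eta\le h.$$
*Then, for some $Q\ge\ln(m/j_0)-1\ge1$,*
$$R_t(h,I)\ge(1-tB^{-\ell})\sqrt{\frac{\rho(I-5\eta)}2\cdot\frac{Q^2}{Q+4}}.$$

**Proof of Lemma 3.** Put
$$s_j=\Big(1-\frac1m\Big)^{j-1},\qquad Q=\sum_{j>j_0}\frac{s_j}j,\qquad\gamma=\sqrt{\frac{2(I-5\eta)}{\rho(Q+4)}}.$$
Since $\sum_{j\ge1}s_j/j\ge\ln m$ and $\sum_{j\le j_0}1/j\le1+\ln j_0$, we have
$$Q\ge\ln(m/j_0)-1.\tag{8}$$
Also $\gamma\le\sqrt{I/\rho}\le j_0$. Let $\delta_j=\gamma/j<1$ for $j>j_0$, and $\delta_j=0$ for $j\le j_0$.

*The source.* We use three types of symbols: $B$ *letters*, two *signs* $\pm1$, and a *zero*. Fix a table $\xi(w,j)\in\{\pm1\}$, indexed by words $w$ of $\ell$ letters and integers $j\ge1$. A *cycle* consists of three consecutive runs with independent lengths.

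1. The *name* consists of $G$ independent uniform letters, where $G-\ell$ is geometric on $\{0,1,\dots\}$ with mean $\eta\ell$. Its first $\ell$ letters form the *key* $w$.
2. The *echo* consists of signs, and its length is geometric on $\{1,2,\dots\}$ with mean $m$. Given the key, the signs are independent, and the $j$-th has mean $\delta_j\xi(w,j)$.
3. The *pause* consists of zeros. Its length is geometric on $\{1,2,\dots\}$, with mean chosen so that the cycle has mean length $1/\rho$.

The last choice is possible because $\mathbb EG\le2\ell\le m$ and $1/\rho\ge4m$.

Let $P_\xi$ be the stationary version of a concatenation of independent cycles. By renewal theory, the stationary mean of a function of the current partial cycle is $\rho$ times its expected sum over one cycle.

*The entropy constraint.* Let $\tau_n$ be the type of $X_n$. A letter has probability $(1+\eta)\rho\ell\le\eta^2$, and a sign has probability $\rho m=\eta^2$. Hence $H(\tau_n)\le4\eta$. The types change in a fixed cyclic order, and a change has probability $3\rho\le\eta^2$. Therefore
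$$\mathcal H(P_\xi)\le H(\tau_0\mid\tau_{-1})+H(X_0\mid\tau_0)\le2\eta+(1+\eta)\rho\ell\ln B+\eta^2\ln2\le h.$$

*The information constraint.* Define a measure $g$ depending only on $\tau_{-1}$:

- After a zero, $g=\mu_0$.
- After a letter, $g$ gives a fair sign with probability $1/(1+\eta\ell)$, and a uniform letter otherwise.
- After a sign, $g$ gives a zero with probability $1/m$, and a fair sign otherwise.

Let $A\ge0$ be the number of symbols following the last zero in $X_{-\infty}^{-1}$. For $k\ge1$, the word $X_{-k}^{-1}$ shows whether $A<k$, and in that case it determines $\mu_0$. Apply (5) to the measure that equals $\mu_0$ when $A<k$ and $g$ otherwise. For $k=0$, the chain rule gives
$$I(X_0;X_{-\infty}^{-1})\le H(\tau_{-1})+\mathbb ED(\mu_0\|g).$$
Summing over $k$ in (4), we obtain
$$\mathcal I(P_\xi)\le4\eta+\mathbb E[(A+1)D(\mu_0\|g)].\tag{9}$$

The measures $\mu_0$ and $g$ differ in only two situations. The first is $1\le A<\ell$, where the divergence is $\ln(1+1/(\eta\ell))\le1/(\eta\ell)$. Each such value of $A$ has probability $\rho$, so the contribution to (9) is at most $\rho\ell/\eta\le\eta$.

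The second is when $X_{-1}$ is the $(j-1)$-th sign of an echo, with $j>j_0$. This has probability $\rho s_{j-1}$. Here $A+1=G+j$, and the divergence is $(1-1/m)\psi(\delta_j)$, where
$$\psi(\delta)=\ln2-H_2\Big(\frac{1+\delta}2\Big)=\sum_{i\ge1}\frac{\delta^{2i}}{2i(2i-1)}\le\frac{\delta^2}2\Big(1+\frac{\delta^2}2\Big).$$
Since $\ell,\gamma\le j_0<j$, the contribution is at most
$$\rho\sum_{j>j_0}s_j(2\ell+j)\psi(\gamma/j)\le\frac{\rho\gamma^2}2\sum_{j>j_0}\frac{s_j}j\Big(1+\frac{4j_0}j\Big)\le\frac{\rho\gamma^2}2(Q+4)=I-5\eta.$$
Thus every $P_\xi$ satisfies (3).

*The error.* Choose the entries of $\xi$ independently and uniformly. Condition on all run lengths and all letters; their joint law does not depend on $\xi$. Consider the event that $X_t$ is the $(j-1)$-th sign of an echo whose key $w$ differs from the keys of all other cycles meeting $\{1,\dots,t\}$. There are at most $t$ such cycles, and given the lengths the keys are independent and uniform. Hence this event has probability at least $\rho s_{j-1}(1-tB^{-\ell})$.

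On this event the entry $\xi(w,j)$ plays no part in generating $X_1^t$, so it is still a fair sign given the sample. Its two values give two possibilities for $\mu_{t+1}$, at distance $(1-1/m)\delta_j$ from each other. By the triangle inequality, the conditional expected error of any predictor is at least half this distance. Summing over $j$, the error averaged over $\xi$ is at least
$$\frac\rho2(1-tB^{-\ell})\sum_{j>j_0}s_j\delta_j=\frac12(1-tB^{-\ell})\rho\gamma Q,$$
which is the stated bound.

For Remark 2, note that on the same event the best guess succeeds with probability $(1-1/m)(1+\delta_j)/2$. A guess $\hat x$ based on the sample has $\mu_{t+1}(\hat x)$ at most $(1-1/m)/2$ on average, since $m\ge3$. The same bound follows. □

**Proof of Theorem 1.** Put $z=e^{-\Lambda}=\max\{h/\ln|S|,\sqrt u\}\le1$. Since $h,I\ge a$, each of $1/L$, $h/L$ and $I/L$ is $O(u)$.

*Upper bound.* As $R_t\le1$, we may assume that $u$ is below a small constant, so that $L\ge a^2/u$ is large. Take $M=\lceil e^{\sqrt u L}\rceil$. Since $\sqrt uL\ge a\sqrt L$, we have
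$$M^{10}\le t,\qquad M\ge L/h,\qquad\ln M\asymp\sqrt u\,L,\qquad\zeta=O(1/L).\tag{10}$$
Consequently,
$$\alpha=\frac hL\big(1+O(\sqrt u)\big),\qquad\beta=O(I/L),\qquad\frac{h+I}{\ln M}=O(\sqrt u).$$

Apply Lemma 2 with $x=zL/(2h)$, so that $z/2\le\alpha x\le z$. If $z=\sqrt u$, then Lemma 1 gives $\mathbb P(Z\le x)\le z+\beta=O(\sqrt u)$. Otherwise $|S|^x=\sqrt t$, and it gives $\mathbb P(Z\le x)\le2/M=O(\sqrt u)$.

Next, $\beta/x=O(\sqrt u/L)=O(h/L)$ and $\sqrt u\,\Lambda\le1$. Therefore
$$\alpha\ln\frac1{\alpha x}+\alpha+\frac\beta x\le\alpha(\Lambda+2)+O(h/L)=\frac hL\big(\Lambda+O(1)\big).$$
Since $I+\zeta=I(1+O(u))$, Lemma 2 yields
$$R_t(h,I)\le\sqrt{\frac u2\big(\Lambda+O(1)\big)}+O(\sqrt u)\le\sqrt{u\Lambda/2}+O(\sqrt u).$$

*Lower bounds.* Put $L'=L+\Lambda+1$. Since $1/L=O(z^2)$, we have $L'=L(1+O(z))$. Take
$$\ell=\max\left\{1,\left\lceil\frac{L'}{\ln(|S|-3)}\right\rceil\right\},\qquad B=\lceil e^{L'/\ell}\rceil,\qquad\rho=\frac{\sigma h}L,$$
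where $0<\sigma\le1$ will be chosen below. Then $2\le B\le|S|-3$ and $tB^{-\ell}\le z/e$.

Since $\ln(|S|-3)\ge\frac13\ln|S|$, we have $h\ell/L=O(z)$. Also $\ell\ln B\le L'+\ell$ and $\rho j_0\le\rho+\rho\ell+\sqrt{\sigma u}$. Thus, for some $C_1=C_1(a)$,
$$\ell\ln B\le(1+C_1z)L,\qquad\rho j_0\le C_1\sqrt\sigma\,z.$$
All hypotheses of Lemma 3 therefore hold provided that
$$\eta\le\frac a{10},\qquad(1+\eta)(1+C_1z)\sigma+\frac{3\eta}a\le1,\qquad\eta^2\ge8C_1\sqrt\sigma\,z.\tag{11}$$

First take $\eta=a/10$, and let $\sigma$ be a constant small enough that (11) holds for all $z\le1$. We have $\rho I=\sigma u$, $I-5\eta\ge I/2$ and $Q^2/(Q+4)\ge1/5$. So Lemma 3 gives $R_t(h,I)\ge c\sqrt u$.

It remains to show that $R_t(h,I)\ge\sqrt{u\Lambda/2}-C\sqrt u$. By enlarging $C$, we may assume that $\Lambda$ exceeds a large constant. Take $\eta=1/\Lambda$, and choose $\sigma$ to give equality in the middle condition of (11). Then $\sigma=1-O(1/\Lambda)$, and the other two conditions hold. Since $m/j_0\ge\eta^2/(C_1z)$,
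$$\frac{Q^2}{Q+4}\ge Q-4\ge\Lambda-2\ln\Lambda-O(1).$$
Lemma 3 now gives $R_t(h,I)^2\ge\frac u2\big(\Lambda-O(\ln\Lambda)\big)$, which implies the claim. □

**Proof of Corollaries 1 and 2.** For infinite $S$ we have $\Lambda=\frac12\ln(1/u)$. Hence, as $u\to0$,
$$R_t(h,I)=(1+o(1))\,\tfrac12\sqrt{u\ln(1/u)},\tag{12}$$
uniformly in $h,I\ge a$. This gives Corollary 1.

The risk $R_t$ is non-increasing in $t$, because a predictor may discard its oldest observation. For fixed $\kappa>0$ and $\ln t\sim\kappa\frac{hI}{2\varepsilon^2}\ln\frac1\varepsilon$, (12) gives $R_t\sim\varepsilon/\sqrt\kappa$. Taking $\kappa$ on either side of $1$ proves the second claim of Corollary 2.

For the first claim, put $\Lambda_\varepsilon=\ln\min\{\ln|S|/h,1/\varepsilon\}$, and choose $t$ with $u\sim\kappa\varepsilon^2/(1+\Lambda_\varepsilon)$. For small $\varepsilon$, the ratio $(1+\Lambda)/(1+\Lambda_\varepsilon)$ lies in $[1/2,2]$. Thus $R_t\asymp\sqrt\kappa\,\varepsilon$, with constants independent of $\kappa$. One small and one large value of $\kappa$ give the two bounds. □

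**Proof of Theorem 2.** The upper bound in Theorem 1 used the choice of $M$ only through (10). For large $t$, the choice $M=\lceil e^{\sqrt L}\rceil$ satisfies (10) with constants depending on $h$ and $I$. Smaller $t$ are covered by enlarging $C'$. □

**Proof of Theorem 3.** Put $v=h/L\le1/2$.

*Upper bound.* We may assume that $v$ is small, so that $L$ is large. Take $M=\lfloor t^{1/10}\rfloor$ and $x=1$. Then $v\le\alpha\le2v$, $\beta=O(v)$, $\zeta=O(v^2)$ and $(h+I)/\ln M=O(v)$. Lemmas 1 and 2 give
$$R_t(h,I)=O\Big(v+\sqrt{vI\ln(1/v)}\Big).$$

*Lower bound.* Let $\sigma=a^2/500$ and $\rho=\sigma v$, and use $B=2t$ letters. This time the types are independent: a letter has probability $\rho$, a sign has probability $\sigma$, and the remaining symbols are zeros. Letters are independent and uniform. Given the types and letters, the signs are independent, and a sign at distance $j$ from the latest letter $w$ has mean $\delta_j\xi(w,j)$. The process is stationary, and
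$$\mathcal H\le H(X_0)\le\rho\ln(2t)+\sigma\ln2+H_2(\rho)+H_2(\sigma)\le2\sigma h+5\sqrt\sigma\le h.$$

Put $s_j=(1-\rho)^{j-1}$, $j_0=\lceil\rho^{-1/2}\rceil$ and $Q=\sum_{j>j_0}s_j/j$. As in (8),
$$Q\ge\tfrac12\ln(1/\rho)-2\ge1+\tfrac12\ln(1/v).$$
Let $\gamma=\sqrt{I/(\rho Q)}\le j_0$, and set $\delta_j=\gamma/j$ for $j>j_0$ and $\delta_j=0$ otherwise.

The latest letter is at distance $j$ with probability $\rho s_j$. In that case the last $j$ symbols determine $\mu_0$, and the divergence of $\mu_0$ from the law with fair signs is $\sigma\psi(\delta_j)\le\delta_j^2$. By (4) and (5),
$$\mathcal I\le\rho\sum_js_j\,j\,\delta_j^2=I.$$
At most $t$ other letter occurrences affect the sample. Given the types, the latest letter differs from all of them with probability at least $1/2$. Averaging over $\xi$ as in Lemma 3,
$$R_t(h,I)\ge\frac{\sigma\rho}4\sum_js_j\delta_j=\frac\sigma4\sqrt{\rho IQ}\ge c\sqrt{vI\ln(1/v)}.$$

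For the remaining term, take all $\delta_j=0$, so that the source is i.i.d. Represent each letter by one of two symbols reserved for it, chosen once by a fair coin. For an unseen letter, the expected $\ell_1$ error on its two symbols is at least $\rho/B$. At least $B/2$ letters are unseen, so $R_t(h,I)\ge\rho/4$. □

**Proof of Proposition 1.** Put $d=|S|$. The upper bound combines the arguments of [8,11]. Take $k=\lfloor(L-3\ln L)/\ln d\rfloor$. Predict the first $k$ symbols uniformly, and afterwards use the Laplace estimate in each context of length $k$.

By (5), the terms of the series in (4) are non-increasing, so $\mathbb ED(\mu_n\|q_{n,k})\le I/(k+1)$. By (7), the average expected loss over $t$ steps is at most
$$\frac I{k+1}+\frac{k\ln d+d^{k+1}\ln(t+1)}t=(1+o(1))\frac{I\ln d}L.$$
By convexity, averaging over suffixes gives a predictor with this risk at time $t+1$.

For the lower bound, identify $S$ with $\mathbb Z_d$. Fix $\omega>0$ so small that $\omega<1$, $\omega\ln d\le h$ and $H_2(\omega)<I$. Put
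$$\kappa=\frac{I-H_2(\omega)}\omega,\qquad k=\left\lceil\frac{(1+\omega)L}{\ln d}\right\rceil.$$
For large $t$, choose a positive distribution $p$ on $S$ whose divergence from the uniform distribution is $\kappa/k$. By Pinsker's inequality, $\max p=1/d+o(1)$.

For a uniformly random table $\xi:S^{k-1}\to S$, consider the chain
$$X_n=X_{n-k}+\xi(X_{n-k+1}^{n-1})+Y_n,$$
where the $Y_n$ are independent with law $p$. For every table, the uniform law on $S^k$ is stationary, and (4) and (5) give $\mathcal I\le\kappa$. Let the source be this chain with probability $\omega$, and a fixed constant sequence otherwise. Then $\mathcal H\le\omega\ln d\le h$ and $\mathcal I\le H_2(\omega)+\omega\kappa=I$. The infinite past almost surely identifies the component.

In the chain, the last $k-1$ symbols have appeared earlier in the sample with probability at most $t(\max p)^{k-1}=o(1)$. If they have not, their table entry is uniform given the sample. Then $\mu_{t+1}$ is a uniformly random shift of $p$, and every predictor has conditional expected loss at least $\kappa/k$. Hence
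$$R_t^{\rm KL}(h,I)\ge(1-o(1))\frac{\omega\kappa}k=(1-o(1))\,\frac{I-H_2(\omega)}{1+\omega}\cdot\frac{\ln d}L.$$
Letting $\omega\to0$ completes the proof. □
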